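# Strong Model Collapse Beyond Ridge Regression: Optimal Scaling Laws When Generators Also Shift the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dohmatob, Feng, Subramonian and Kempe showed that a fixed fraction $p_2$ of synthetic data makes the test error of ridge regression plateau. We determine how far this can be strengthened to other learners. Synthetic samples come from any number of centered Gaussian linear models, whose input covariances may differ from the real one, and carry no mark of their origin. In the limit $d/n\to\phi$, with $\phi$ small, the minimax test error is of order
$$p_2^{3/2}\,\phi^{1/4}/\log(1/\phi).$$
The scaling exponent therefore falls from $1$ to $1/4$. With $k$ generators it is $1/4+\Theta(1/k)$. For efficient learners the plateau survives up to one logarithm: statistical query algorithms incur error $\Omega(p_2^2/\log(1/\phi))$, and a corresponding bound holds for low-degree tests. A polynomial-time spectral algorithm attains this error, so the logarithm cannot be removed.

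## 1 Introduction

A model trained partly on the output of other models can stop improving as its training set grows. This is one form of *model collapse* (Shumailov et al., 2024). Dohmatob et al. (2024) made it precise for Gaussian regression. Suppose a fraction $p_2$ of the data comes from a generator whose predictions have mean squared error $c^2$. Then least squares levels off at test error $p_2^2c^2$, an effect they call *strong model collapse*.

Their formulas describe particular estimators. The remedies they examine, weighted and iterative mixing, require knowing which samples are real. A learner without that knowledge might still separate the sources statistically. We ask how much it can gain by doing so.

### 1.1 Main Contributions

We keep the Gaussian sources and the scaling limit of Dohmatob et al. Their data model gives each source its own input covariance, although their main theorems take the covariances to be equal. We let them differ, and we allow several generators. Two questions arise.

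**(Q1)** *Does the plateau constrain every efficient learner?*

**(Q2)** *What is the best scaling law when computation is unlimited?*

***Result #1: The Plateau Survives up to a Logarithm.*** Statistical query algorithms with polynomially many queries have worst-case error $\Omega(p_2^2/\log(1/\phi))$, so they obey no power law in $n/d$ (Theorem 1). A spectral algorithm attains this order (Theorem 2).

***Result #2: A Quarter-Power Law.*** Over all learners, the optimal error is $p_2^{3/2}\phi^{1/4}/\log(1/\phi)$, up to absolute constants (Theorem 3). Four generators already force the exponent down to at most $1/3$, and $k$ generators give $1/4+\Theta(1/k)$ (Theorem 4).

**Approach.** Generators that disagree about the slope along a direction $v$ create a correlation between $y^2$ and $(v^\top x)^2$. Spectral methods detect this correlation. We cancel it using generators that jointly vary their noise level and their input variance along $v$. The cancellation amounts to approximating a derivative by point evaluations, and the cost of that approximation produces the logarithms.

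For the minimax upper bound, we reweight the data and prove a dichotomy. In every direction, either the real coefficient is certifiably small, or the direction correlates with a member of a short list whose coefficients can all be estimated.

### 1.2 Related Work

Li and Zou (2026) extend strong model collapse to one-pass SGD, and show that training on the synthetic data first avoids it. This remedy uses provenance, as does the weighting studied by Jain et al. (2024).

For two balanced regressions with a common design, Chen et al. (2014) obtain worst-case squared error $(d/n)^{1/2}$, up to logarithms. Li and Liang (2018) allow different input covariances but assume separated components. We assume no separation and no bound on the number of components.

Arbitrary contamination causes a permanent error of order $p_2^2$ (Gao, 2020). The closest recent result is that of Diakonikolas et al. (2026), for clean inputs and arbitrary conditional laws of the corrupted labels. They prove the minimax rate $\phi+p_2^2/\log(e+p_2^2/\phi)$, and a statistical query barrier at $p_2^2$. These lower bounds use contamination outside the Gaussian linear family, so they do not apply to our model. To our knowledge, neither the exponent $1/4$ nor the logarithmic law for efficient learners was known for Gaussian linear sources.

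We borrow several techniques.

- Hidden-direction lower bounds are due to Diakonikolas et al. (2017, 2019). The Hermite expansions follow Wu and Yang (2020) and Damian et al. (2024).
- Our spectral algorithm follows the plan of Diakonikolas et al. (2025) for mean-shift contamination: reduce the dimension with a reweighted second moment, then solve a low-dimensional problem. Kotekal and Gao (2025) use Fourier methods to locate the majority component in that model.
- Measuring complexity by the Gaussian width of a set of gradients is an idea of Eldan (2018).

## 2 Theoretical Setup

### 2.1 Data Distributions

A *source* $P_{\Sigma',w',\sigma'^2}$ is the law of $(x,y)\in\mathbb R^d\times\mathbb R$ given by
$$x\sim N(0,\Sigma'),\qquad y\mid x\sim N(x^\top w',\sigma'^2).$$
The real source is $P_1=P_{\Sigma,w_1^*,\sigma_1^2}$. A *generator* is any source with $\Sigma'\preceq2\Sigma$. Its coefficients and noise level are unrestricted.

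Fix $p_2\in(0,1/2)$ and put $p_1=1-p_2$. The dataset $\mathcal D$ consists of $n$ independent draws from
$$p_1P_1+p_2\int P'\,dQ(P'),\tag{1}$$
where $Q$ is an unknown probability distribution on generators. The learner is not told the source of any sample.

The learner knows $p_2$, the real input covariance $\Sigma$, and the variance of the real labels. We therefore normalize
$$\Sigma=I_d,\qquad \|w_1^*\|^2+\sigma_1^2=1.$$
Let $\mathcal M_\infty$ be the class of all such mixtures. Let $\mathcal M_k$ be the subclass in which $Q$ is supported on at most $k$ generators.

### 2.2 Learners and Performance Measure

The test error and its minimax value are
$$E_{test}(\widehat w)=\mathbb E\|\widehat w-w_1^*\|^2,\qquad E_k^*=\inf_{\widehat w}\sup_{\mathcal M_k}E_{test}(\widehat w).$$
Nonlinear predictors do no better, because projection onto linear functions in $L^2(N(0,I_d))$ cannot increase their error.

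> *(Proportionate Scaling Limit)* With $p_2$ and $\phi$ fixed,
> $$d,n\to\infty,\qquad d/n\to\phi.\tag{2}$$

In this limit, lower bounds refer to the limit inferior and upper bounds to the limit superior. The letters $C$ and $c_0$ denote positive absolute constants, which may change between occurrences.

A *statistical query learner* accesses (1) through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). It adaptively submits functions $f(x,y)\in[0,1]$. If $f$ has mean $\bar f$, the oracle may return any value within
$$\max\Big\{1/n,\ \sqrt{\bar f(1-\bar f)/n}\Big\}$$
of $\bar f$. The learner's error is measured against the worst valid oracle.

## 3 Optimal Scaling Laws and the Persistence of Strong Model Collapse

All four theorems are proved in the appendix.

### 3.1 Efficient Learners

**Theorem 1.** *Let $d\ge3$ and let $K\ge2$ be even. The class $\mathcal M_{K+2}$ contains a mixture $P_0$ with $w_1^*=0$ and, for each unit vector $v$, a mixture $P_v$ with $w_1^*=-p_2v/(12\sqrt K)$, such that the following hold whenever $Cd\le n\le2^Kd$.*

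*(a) Every statistical query learner making at most $\frac1{12}e^{c_0d/\sqrt n}$ queries has $E_{test}\ge c_0p_2^2/K$ on some $P_v$.*

*(b) Let $f\in L^2(P_0^{\otimes n})$ be a polynomial of degree at most $c_0d^2/n$ in the inputs, with coefficients depending arbitrarily on the labels. For $v$ uniform on the sphere,*
$$\big|\mathbb E_v\mathbb E_{P_v^{\otimes n}}f-\mathbb E_{P_0^{\otimes n}}f\big|\le\big(\operatorname{Var}_{P_0^{\otimes n}}f\big)^{1/2}.$$

An estimator with error much smaller than $p_2^2/K$ would distinguish $P_v$ from $P_0$ by its norm. Part (b) is the standard low-degree evidence against an efficient test of this kind (Kunisky et al., 2019).

**Strong Model Collapse.** In these mixtures, the generators have quality $c^2:=\int\|w'-w_1^*\|^2dQ\asymp1/K$. The bound in (a) is thus of order $p_2^2c^2$, the plateau that Dohmatob et al. found for least squares. In high dimension, it binds every efficient statistical query learner until $n/d=e^{\Omega(1/c^2)}$.

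Choosing $K\asymp\log(1/\phi)$ gives the worst-case bound $c_0p_2^2/\log(1/\phi)$. This order is attainable.

**Theorem 2.** *For $\phi\le\phi_0(p_2)$, there is an estimator computable from $\mathcal D$ in polynomial time that satisfies, in the limit (2),*
$$\sup_{\mathcal M_\infty}E_{test}\le\frac{Cp_2^2}{\log(1/\phi)}.$$

### 3.2 Arbitrary Learners

**Theorem 3.** *For $\phi\le\phi_0(p_2)$, in the limit (2),*
$$c_0\,\frac{p_2^{3/2}\phi^{1/4}}{\log(1/\phi)}\ \le\ E_\infty^*\ \le\ C\,\frac{p_2^{3/2}\phi^{1/4}}{\log(1/\phi)}.$$
*The lower bound uses only $O(\log(1/\phi))$ generators.*

**Proving Theorem 3.** Slope differences of size $\xi$ along $v$ leave a signal of size $p_2\xi^2$ in the second moment of $v^\top x$ given $y$. Cancelling this signal to accuracy $2^{-K}$ requires input variances that differ by about $K\xi^2$. These differences leave a fourth cumulant of size $p_2K^2\xi^4$.

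No learner can find $v$ when that cumulant is a small multiple of $\sqrt\phi$. Taking $K\asymp\log(1/\phi)$ and evaluating the bias $p_2^2\xi^2$ gives the stated rate. The upper bound shows that no other population of generators does more harm, including those whose covariance shifts have full rank.

### 3.3 Some Consequences

**The Role of Input Shift.** If every generator has covariance $\Sigma$, the algorithm of Theorem 2 can be tuned to have error $O(\phi+p_2\sqrt\phi)$ (Appendix D). This agrees with the exponent of Chen et al. Input shift is therefore necessary for both of our lower bounds.

**The Role of Model Size.** In the random projections model, the learner sees only $(W^\top x,y)$, where $W$ is a known $d\times m$ matrix of rank $m$.

**Corollary 1.** *Measure error in excess of the best linear predictor based on $W^\top x$. As $m,n\to\infty$ with $m/n\to\psi\le\phi_0(p_2)$, Theorems 2 and 3 hold with $\psi$ in place of $\phi$.*

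*Proof.* After whitening, the projected data form a member of $\mathcal M_\infty$ in dimension $m$. Every member arises in this way, by appending independent standard Gaussian coordinates. ∎

In this regime, the unavoidable excess error grows roughly as the fourth root of the width.

## 4 Can a Small Number of Generators Do the Same Harm?

**Theorem 4.** *Let $k\ge4$ be even. There are $c',C',\phi_0>0$, depending only on $k$ and $p_2$, such that for $\phi\le\phi_0$, in the limit (2),*
$$c'\phi^{\frac14+\frac1{4k-4}}\ \le\ E_k^*\ \le\ C'\phi^{\frac14+\frac1{8k+4}}.$$

Thus no fixed number of generators brings the exponent all the way to $1/4$, but the gap closes at rate $1/k$.

**Example: Four Generators.** Two generators have the correct inputs and wrong slopes along $v$. A third has slightly noisier labels and slightly smaller input variance along $v$. The fourth has slightly less noisy labels and slightly larger input variance. With the parameters of Appendix B.2, all four approach the real source as $\phi\to0$. Every learner nevertheless has error $\Omega(\phi^{1/3})$, compared with $O(\phi)$ on the real samples alone.

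## 5 Discussion

For Gaussian linear sources with a real majority, strong model collapse cannot be strengthened to a permanent plateau for all learners. It can be strengthened to a quarter-power law for all learners, and to a logarithmic law for efficient statistical query learners.

The results have four limitations.

- They are worst-case statements, and the least favorable mixture depends on $\phi$.
- The upper bounds use knowledge of $\Sigma$, and send $d\to\infty$ before $\phi\to0$. We have not optimized the dimension they require.
- Theorem 1 concerns two restricted models of computation. It is evidence for hardness against all polynomial-time algorithms, and does not prove it.
- The exact exponent for a fixed $k$ remains open.

# Appendix

## A The Hard Mixtures

Let $\varphi$ be the standard normal density. Let $\mathrm{He}_j$ be the monic Hermite polynomials, and put $H_j=\mathrm{He}_j/\sqrt{j!}$.

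**Proposition 1.** *Let $K\ge2$ be even, $0<h\le1/2$, and $\xi>0$ with $\xi^2\le h/(8K)$. Put $b=p_2\xi/3$. There are mixtures $P_0,P_v\in\mathcal M_{K+2}$, with real coefficients $0$ and $-bv$ respectively, with the following properties. Under $P_0$, the input $x\sim N(0,I_d)$ is independent of $y$. Moreover,*
$$\frac{dP_v}{dP_0}=1+\sum_{j\ge1}H_j(v^\top x)\zeta_j(y),$$
*where the $\zeta_j$ do not depend on $v$, and their norms $\lambda_j:=\|\zeta_j\|_{L^2(P_0)}$ satisfy*
$$\lambda_1=\lambda_3=0,\qquad\lambda_2\le Cp_2K\xi^2h^K,\qquad\Big(\sum_{j\ge4}\lambda_j^2\Big)^{1/2}\le\frac{Cp_2K^2\xi^4}{h^2}.\tag{3}$$

*Proof.* **Slopes.** Put $\rho=p_2/3$. Use three sources of the form $P_{I_d,av,1-a^2}$, with
$$a=-\rho\xi,\quad \xi,\quad -2\xi\qquad\text{and masses}\qquad p_1,\quad\frac{p_1(4\rho-\rho^3)}3,\quad\frac{p_1(\rho-\rho^3)}6.$$
The first is the real source. The other two have total mass at most $p_2/2$, which leaves a mass $\pi_0\in[p_2/2,p_2]$ to assign.

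Let $m_j$ be the mass-weighted sum of $a^j$ over these three sources. Direct calculation gives
$$m_1=m_3=0,\qquad m_2=p_1(2\rho+\rho^2-\rho^3)\xi^2\in[p_2\xi^2/3,\ p_2\xi^2].$$
Since $|m_j|\le(2\xi)^{j-2}m_2$ and $2\xi\le1/2$, we also have $\sum_{j\ge4}|m_j|\le8p_2\xi^4$.

**A differentiation formula.** Riesz's (1914) formula states that every trigonometric polynomial $T$ of degree at most $K$ satisfies
$$T'(0)=\sum_{i=1}^{2K}\frac{(-1)^{i+1}}{4K\sin^2(\theta_i/2)}\,T(\theta_i),\qquad\theta_i=\frac{(2i-1)\pi}{2K},$$
and that the absolute values of these weights sum to $K$. Apply it to $T(\theta)=f(h\sin\theta)$. Because $K$ is even, the values $\sin\theta_i$ coincide in pairs. Merging the pairs gives nodes $\beta_1,\dots,\beta_K\in[-h,h]$ and weights $\gamma_i$ such that
$$\sum_i\gamma_if(\beta_i)=f'(0)\ \text{ for all polynomials of degree at most }K,\qquad\Gamma:=\sum_i|\gamma_i|\le K/h.\tag{4}$$

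**Input shifts.** Set $\alpha=2m_2\Gamma/\pi_0$, so that $\alpha\le4K\xi^2/h\le1/2$. For each $i$, add the generator
$$P_{I_d+\alpha_ivv^\top,\,0,\,1+\beta_i},\qquad\alpha_i=-\alpha\operatorname{sign}\gamma_i,\qquad\text{with mass }\pi_i=\pi_0|\gamma_i|/\Gamma.$$
These choices give $\pi_i\alpha_i=-2m_2\gamma_i$, and they complete the definition of $P_v$. Its quality is $c^2=(m_2+b^2)/p_2\asymp\xi^2$.

Define $P_0$ by setting all slopes and all $\alpha_i$ to zero, keeping the label variances and masses. Its label density $f_0$ is at least $\varphi/2$.

**Expansion.** For $|\beta|\le1/2$, the density of $N(0,1+\beta)$ relative to $\varphi$ is
$$L_\beta=\sum_{l\ge0}\beta^le_l,\qquad e_l=\frac{\mathrm{He}_{2l}}{2^l\,l!},\qquad\|e_l\|_{L^2(\varphi)}^2=\binom{2l}l4^{-l}\le1.$$
Write $z=v^\top x$. By Mehler's formula, the density of $(z,y)$ under $P_v-P_0$, divided by $\varphi(z)\varphi(y)$, equals
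$$\sum_{j\ge1}m_jH_j(z)H_j(y)+\sum_{i=1}^K\pi_i\big(L_{\alpha_i}(z)-1\big)L_{\beta_i}(y).$$
There are no terms of degree $1$ or $3$ in $z$. Since $H_2=\sqrt2\,e_1$, formula (4) shows that the term of degree $2$ is
$$2m_2e_1(z)\Big(e_1(y)-\sum_i\gamma_iL_{\beta_i}(y)\Big)=-2m_2e_1(z)\sum_{l>K}\Big(\sum_i\gamma_i\beta_i^l\Big)e_l(y).$$
Its norm in $L^2(\varphi\otimes\varphi)$ is at most $4m_2Kh^K$.

For the remaining terms, use $\|L_{\alpha_i}-1-\alpha_ie_1\|\le2\alpha^2$ and $\|L_{\beta_i}\|\le2$. Their total norm is at most $8p_2\xi^4+4\pi_0\alpha^2\le Cp_2K^2\xi^4/h^2$.

Finally, passing to the likelihood ratio relative to $P_0$ at most doubles squared norms, because $f_0\ge\varphi/2$. This proves (3). ∎

## B Proof of the Lower Bounds

Throughout this section, $v$ and $v'$ are independent and uniform on the sphere. Put $R_v=dP_v/dP_0-1$. Hermite orthogonality gives
$$\langle R_v,R_{v'}\rangle_{P_0}=\sum_j\lambda_j^2\langle v,v'\rangle^j.\tag{5}$$
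We also use that, for every fixed $w$,
$$\mathbb P(\|w+bv\|\le b/2)\le2^{-(d-1)}.\tag{6}$$
Indeed, this event puts $v$ within distance $1/2$ of a fixed line. The squared distance to the line has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, whose distribution function is at most $x^{(d-1)/2}$.

### B.1 Proof of Theorem 1

Take $h=1/2$ and $\xi^2=1/(16K)$, so that $b=p_2/(12\sqrt K)$. Then $\sum_{j\ge4}\lambda_j^2\le C$ and $\lambda_2\le C2^{-K}\le Cd/n$. By choosing the constant in the assumption $n\ge Cd$ large enough, we have
$$n\lambda_2^2/d\le e^{-4}/2.\tag{7}$$

**Part (a).** Let a query $f$ have means $\bar f_0$ under $P_0$ and $\bar f_v$ under $P_v$. Put $\Delta=|\bar f_v-\bar f_0|$. Since
$$\operatorname{Var}_{P_0}f\le\bar f_0(1-\bar f_0)\le\bar f_v(1-\bar f_v)+\Delta,$$
the answer $\bar f_0$ is valid for $P_v$ whenever $\Delta^2\le\operatorname{Var}_{P_0}f/(2n)$.

Let $\mathcal S$ be the set of $v$ for which this condition fails with a given sign of $\bar f_v-\bar f_0$. Suppose $\mathbb P(\mathcal S)>0$, and put $\ell=\log(e/\mathbb P(\mathcal S))$. Cauchy–Schwarz and (5) give
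$$\frac1{2n}\le\big\|\mathbb E[R_v\mid\mathcal S]\big\|_{L^2(P_0)}^2\le\mathbb E\big[\lambda_2^2\langle v,v'\rangle^2+C\langle v,v'\rangle^4\ \big|\ v,v'\in\mathcal S\big].$$

By Hölder's inequality, $\mathbb E[|X|\mid\mathcal S]\le e\|X\|_{L^\ell}$ for any function $X$ of $v$. For fixed $v'$, the variable $\sqrt d\,\langle v,v'\rangle$ is sub-Gaussian. Hence the conditional fourth moment is at most $C\ell^2/d^2$.

The conditional second moment equals $1/d+\|\mathbb E[vv^\top\mid\mathcal S]-I_d/d\|_F^2$. To bound it, let $B$ be symmetric and traceless with $\|B\|_F=1$, and write $v=Z/\|Z\|$ with $Z$ standard Gaussian. Then $d\,v^\top Bv=\mathbb E[Z^\top BZ\mid v]$, so $\|v^\top Bv\|_{L^\ell}\le C\ell/d$. Taking the supremum over $B$ bounds the conditional second moment by $1/d+C\ell^2/d^2$.

Together with (7), these bounds give $1/(4n)\le C\ell^2/d^2$. Counting both signs, the answer $\bar f_0$ is invalid for at most a fraction $2e\cdot e^{-c_0d/\sqrt n}$ of the vectors $v$.

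Now fix the learner's random seed and consider its run on the answers $\bar f_0$. All of these answers are valid for at least half of the vectors $v$, and the output of the run does not depend on $v$. By (6), the squared error exceeds $b^2/4$ with probability at least $1/4$. Averaging over the seed proves (a).

**Part (b).** Let $D$ be the degree bound. Let $N_l$ be the coefficient of $z^l$ in $(1+\sum_j\lambda_j^2z^j)^n$. Project $\mathbb E_v[dP_v^{\otimes n}/dP_0^{\otimes n}]-1$ onto the functions of degree at most $D$ in the inputs. By Hermite orthogonality, the projection has squared norm
$$\sum_{l=1}^DN_l\,\mathbb E\langle v,v'\rangle^l\le\sum_{l=1}^DN_l\,(l/d)^{l/2}.$$
For $0<r\le1$ we have $N_l\le r^{-l}\exp(n\lambda_2^2r^2+Cnr^4)$. Take $r^2=e^4l/d$, which is at most $1$ because $l\le c_0d^2/n$. By (7), the $l$-th term is at most
$$\exp\big(-2l+l/2+Cnl^2/d^2\big)\le e^{-l}.$$
The sum is less than $1$, and Cauchy–Schwarz proves (b). ∎

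### B.2 Lower Bounds in Theorems 3 and 4

Suppose that $\sum_j\lambda_j^2\le\phi/5$. Then, for large $d$,
$$I(v;\mathcal D)\le n\,\chi^2(P_v\|P_0)=n\sum_j\lambda_j^2\le d/4.$$
By Fano's inequality and (6), every estimator satisfies
$$\mathbb P(\|\widehat w+bv\|\le b/2)\le\frac{d/4+\log2}{(d-1)\log2}\le\frac12.$$
Consequently $E_{K+2}^*\ge b^2/8=p_2^2\xi^2/72$.

For Theorem 3, let $K$ be the least even integer with $2^K\ge1/\phi$, and take
$$h=1/2,\qquad\xi^2=c_0\,p_2^{-1/2}\phi^{1/4}/K.$$
These parameters are allowed in Proposition 1 when $\phi$ is small. By (3), $\sum_j\lambda_j^2\le C\phi^2+Cc_0^4\phi$. This is at most $\phi/5$ for small $c_0$ and $\phi$.

For Theorem 4, take $K=k-2$, $h=c'\phi^{1/(4K+4)}$ and $\xi^2=h^{K+2}$. Both bounds in (3) are then $O_k(h^{2K+2})$, so the condition holds for small $c'$. The resulting error has order $\phi^{(K+2)/(4K+4)}=\phi^{1/4+1/(4k-4)}$. ∎

## C Tools for the Upper Bounds

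Describe a source by
$$A=\operatorname{Cov}(x)-I_d,\qquad a=\operatorname{Cov}(x,y),\qquad t=e^{-\operatorname{Var}(y)/2}.$$
The real source has $A=0$, $a=w_1^*$ and $t=t_1:=e^{-1/2}$. Every source has $\|A\|\le1$ and $\|a\|^2\le2\operatorname{Var}(y)$. In particular,
$$t\|a\|^2\le4/e<3/2.\tag{8}$$
For a unit vector $u$, write $A_u=u^\top Au$ and $a_u=u^\top a$.

Let $\mu$ be the law of the source of one sample. Call a nonnegative measure $\nu\le\mu$ *admissible* if it gives the real source mass at least $1/4$. Define, for integers $j\ge1$,
$$r_j=\int t^ja\,d\nu,\qquad M_j=\int t^j(jaa^\top-A)\,d\nu,\qquad\Psi(u)=\int(1-e^{-A_u/2})^2d\nu.$$
For a single source, the three integrands are the respective means of
$$\frac{x\sin(\sqrt j\,y)}{\sqrt j},\qquad(I_d-xx^\top)\cos(\sqrt j\,y),\qquad1-2\sqrt e\cos(u^\top x)+e\cos(\sqrt2\,u^\top x).\tag{9}$$
This follows from the Gaussian characteristic function and its first two derivatives. Since $|A_u|\le1$, we also have
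$$\tfrac19\int A_u^2\,d\nu\le\Psi(u)\le\int A_u^2\,d\nu.\tag{10}$$

**Lemma 1.** *Multiply the statistics (9), for $j\le K$, by a fixed weight function of $x$ with values in $[0,1]$. With probability at least $1-CKe^{-d}$, their averages over $N\ge d$ samples are all within $C\sqrt{d/N}$ of their means. The distances are measured in Euclidean norm, in operator norm, and uniformly over unit $u$, respectively.*

*Proof.* Linear forms in the first statistic and quadratic forms in the second are sub-exponential with absolute constants. Apply Bernstein's inequality on a $1/4$-net of the sphere.

The third statistic is a bounded Lipschitz function of $u^\top x$. Symmetrization and contraction bound its expected uniform deviation by $C\sqrt{d/N}$. The bounded differences inequality gives the probability estimate. See Vershynin (2018) for these standard tools. ∎

**Lemma 2.** *For every $\eta>0$ there are $C_1,c_1>0$, depending only on $\eta$ and $p_2$, with the following property. For any fixed unit vector $g$, a polynomial-time estimator based on $N$ samples finds $g^\top w_1^*$ within $\eta$, except with probability $C_1e^{-c_1N}$.*

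*Proof.* For each source put $\theta=\exp(-\operatorname{Var}(y+g^\top x)/2)\in[0,1]$. The real value is $\theta_*=\exp(-1-g^\top w_1^*)\in[e^{-2},1]$. Define
$$F(s)=\int\big(1-(\theta-s)^2\big)^Jd\mu,\qquad s\in[e^{-2},1].$$
Then $F(\theta_*)\ge p_1$, while $F(s)\le p_2+(1-e^{-4}\eta^2)^J$ whenever $|s-\theta_*|\ge e^{-2}\eta$. Choose $J$ so that these bounds differ by at least $(p_1-p_2)/2$.

The function $F$ is a linear combination of the moments
$$\int\theta^jd\mu=\mathbb E\cos\big(\sqrt j\,(y+g^\top x)\big),\qquad j\le2J,$$
with coefficients of total absolute value at most $4^J$. Replace the moments by empirical means. By Hoeffding's inequality, the resulting polynomial is uniformly within $(p_1-p_2)/5$ of $F$, with the claimed probability. Its maximizer $\widehat s$ is then within $e^{-2}\eta$ of $\theta_*$. Output $-1-\log\widehat s$. ∎

For a polynomial $q(t)=\sum_{j=1}^Kq_jt^j$, put $\kappa(t)=tq'(t)$. By definition,
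$$\sum_jjq_jr_j=\int\kappa\,a\,d\nu,\qquad\sum_jq_jM_j=\int(\kappa\,aa^\top-qA)\,d\nu.\tag{11}$$
We want $q$ to be bounded and increasing, and steep at $t_1$.

**Lemma 3.** *For each $K\ge1$ there is such a polynomial with $\sum_jj|q_j|\le2\cdot3^K$, and with $0\le q\le2\pi$ and $0\le q'\le2K$ on $[0,1]$. For every admissible $\nu$ and unit $u$, it satisfies*
$$(u^\top w_1^*)^2\le C\Big(\int\kappa\,a_u\,d\nu\Big)^2+\frac{Cp_2}K\int\kappa\,a_u^2\,d\nu.\tag{12}$$

*Proof.* Let $F_K(\theta)=\sum_{|l|<K}(1-|l|/K)e^{il\theta}$ be the Fejér kernel. It satisfies $0\le F_K\le K=F_K(0)$ and has integral $2\pi$ over a period. With $\vartheta=\arccos t_1$, define
$$q(0)=0,\qquad q'(\cos\theta)=F_K(\theta-\vartheta)+F_K(\theta+\vartheta).$$
The bounds on $q$ and $q'$ follow, and $q'(t_1)\ge K$. In terms of Chebyshev polynomials,
$$q'=2+4\sum_{l=1}^{K-1}(1-l/K)\cos(l\vartheta)\,T_l.$$
The coefficients of $T_l$ have total absolute value at most $3^l$, which gives the coefficient bound.

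The real source contributes at least $(K/7)|u^\top w_1^*|$ in absolute value to $\int\kappa a_u\,d\nu$. By Cauchy–Schwarz, the other sources contribute at most $(2Kp_2\int\kappa a_u^2\,d\nu)^{1/2}$. This proves (12). ∎

From now on, split $\mathcal D$ into three equal parts. Put $\varepsilon=C\sqrt\phi$, with $C$ large enough that the deviations in Lemma 1 on one part are at most $\varepsilon/2$ for large $d$. Unless stated otherwise, Lemma 3 is used with
$$K=\big\lfloor\tfrac16\log_3(1/\phi)\big\rfloor,\qquad\varepsilon':=2\cdot3^K\varepsilon\le C\phi^{1/3}.\tag{13}$$
All estimates are projected onto the unit ball. Events of probability $o(1)$ therefore contribute nothing to the limiting risk.

## D Proof of Theorem 2

Take $\nu=\mu$. From the first part of the data, form the empirical versions $\widehat r$ and $\widehat M$ of the two sums in (11).

Let $B=\int\kappa\,aa^\top d\mu$. It is positive semidefinite, and $\operatorname{tr}B\le3K$ by (8). Since $\|\int qA\,d\mu\|\le2\pi p_2$, Lemma 1 gives, with probability $1-o(1)$,
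$$\Big\|\widehat r-\int\kappa\,a\,d\mu\Big\|\le\varepsilon',\qquad\|\widehat M-B\|\le\tau:=2\pi p_2+\varepsilon'.$$

Let $U$ be the span of $\widehat r$ and the eigenvectors of $\widehat M$ with eigenvalue above $2\tau$. By Weyl's inequality, $\dim U\le1+3K/\tau$, a bound independent of $d$. Every unit vector $u\perp U$ satisfies $|\int\kappa a_u\,d\mu|\le\varepsilon'$ and $u^\top Bu\le3\tau$. Hence (12) gives
$$\|\Pi_{U^\perp}w_1^*\|^2\le C\varepsilon'^2+Cp_2\tau/K,\tag{14}$$
where $\Pi_{U^\perp}$ is the orthogonal projection. For $\phi\le\phi_0(p_2)$, the right side is at most $Cp_2^2/K$.

Using fresh data and Lemma 2, estimate the coordinates of $w_1^*$ in an orthonormal basis of $U$, and output the resulting vector in $U$. Because $\dim U$ is bounded, the additional squared error can be made at most $\phi$ with probability $1-o(1)$. This proves the theorem. ∎

If all generators have $A=0$, take $K=1$ and $\tau=\varepsilon'=6\varepsilon$ instead. Then (14) gives the bound $O(\phi+p_2\sqrt\phi)$ quoted in Section 3.3.

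## E Proof of the Upper Bounds in Theorems 3 and 4

### E.1 Suppressing Covariance Shifts of High Rank

Write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$.

**Lemma 4.** *For every $\Lambda\ge2$ there is a weight $\omega\in[0,1]$ on sources such that $\nu=\omega\mu$ is admissible and*
$$\iint(\overline{\operatorname{tr}}\,AA')^2\,d\nu\,d\nu\le6/\Lambda.\tag{15}$$
*From $N\ge d$ samples one can construct a function $\widehat\omega:\mathbb R^d\to[0,1]$ such that, for a fresh sample $x$,*
$$\mathbb E\big|\widehat\omega(x)-\omega(\text{source of }x)\big|\le C_\Lambda/\sqrt d.$$

*Proof.* Write $S=I_d+A$, and define
$$\omega_0(S)=e^{-\Lambda|\overline{\operatorname{tr}}A|},\qquad\chi(S)=\int\omega_0(S')(\overline{\operatorname{tr}}\,SS'-1)^2d\mu(S'),\qquad\omega=\omega_0e^{-\Lambda\chi}.$$
Since $s^2e^{-\Lambda|s|}\le\Lambda^{-2}$, both $\chi(I_d)$ and $\int(\overline{\operatorname{tr}}A)^2d\nu$ are at most $\Lambda^{-2}$. In particular $\omega(I_d)\ge e^{-1/\Lambda}\ge1/2$, so $\nu$ is admissible. Also,
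$$\iint(\overline{\operatorname{tr}}\,SS'-1)^2d\nu\,d\nu\le\int\chi e^{-\Lambda\chi}d\mu\le1/\Lambda.$$
Now (15) follows from the identity $\overline{\operatorname{tr}}AA'=(\overline{\operatorname{tr}}SS'-1)-\overline{\operatorname{tr}}A-\overline{\operatorname{tr}}A'$.

The empirical versions are
$$\widehat\omega_0(x)=e^{-\Lambda\left|\|x\|^2/d-1\right|},\qquad\widehat\chi(x)=\frac1{3N}\sum_{i=1}^N\widehat\omega_0(x_i)\,\mathrm{He}_4\Big(\frac{x^\top x_i}{\sqrt d}\Big),\qquad\widehat\omega=\widehat\omega_0e^{-\Lambda\max(\widehat\chi,0)}.$$
We use two Gaussian facts. For $x\sim N(0,S)$ and $0\preceq S'\preceq2I_d$, the variable $x^\top S'x/d$ has mean $\overline{\operatorname{tr}}SS'$ and variance at most $32/d$. In addition, each fixed moment of $x^\top x_i/\sqrt d$ is bounded uniformly in $d$.

The first fact shows that $\widehat\omega_0$ approximates $\omega_0$ within $O_\Lambda(d^{-1/2})$ in $L^2$. By Cauchy–Schwarz and the second fact, replacing $\widehat\omega_0(x_i)$ by $\omega_0(S_i)$ changes $\widehat\chi$ by $O_\Lambda(d^{-1/2})$ in $L^1$.

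Under $N(0,s)$, the mean of $\mathrm{He}_4$ is $3(s-1)^2$. Given $x$, the modified average therefore has mean
$$\int\omega_0(S')\,(x^\top S'x/d-1)^2\,d\mu(S').$$
The average is within $O(N^{-1/2})$ of this mean in $L^1$. By the first fact, the mean is within $O(d^{-1/2})$ of $\chi(S)$ in $L^1$. Since $s\mapsto e^{-\Lambda\max(s,0)}$ is $\Lambda$-Lipschitz, the claim follows. ∎

### E.2 Reduction to One Direction

Fix $K$. Call a unit vector $u$ *$\epsilon$-quiet* for $\nu$ if
$$\Psi(u)\le\epsilon,\qquad|u^\top r_j|\le\epsilon,\qquad|u^\top M_ju|\le\epsilon\qquad(1\le j\le K).$$

**Proposition 2.** *Fix a small $\phi$, an integer $K$, a number $\delta>0$, and $k\le\infty$. Suppose that for every mixture in $\mathcal M_k$ and every admissible $\nu$, all $3\varepsilon$-quiet directions satisfy $|u^\top w_1^*|\le\delta$. Then $E_k^*\le4\delta^2$ in the limit (2).*

*Proof.* Fix $\Lambda$, to be chosen below independently of $d$. Let $\nu$ be given by Lemma 4. All probability estimates below are uniform over the class.

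**Step 1: Test every direction.** Construct $\widehat\omega$ from the first part of the data. On the second part, average the statistics (9) with weights $\widehat\omega$.

By Markov's inequality, with probability $1-o(1)$ the conditional mean of $|\widehat\omega-\omega|$ given the first part is $o(1)$. In each unit direction, the statistics (9) have bounded second moments. By Cauchy–Schwarz, replacing $\widehat\omega$ by $\omega$ changes their means by $o(1)$, uniformly in the direction. Lemma 1 then shows that $r_j$, $M_j$ and $\Psi$ are all estimated within $\varepsilon$, with probability $1-o(1)$.

*Accept* $u$ if it is $2\varepsilon$-quiet according to these estimates, and *reject* it otherwise. Accepted directions are $3\varepsilon$-quiet for $\nu$. Rejected directions are not $\varepsilon$-quiet.

**Step 2: Rejected directions correlate with a short list.** Define
$$G(u)=\int(t\,a_u\,a+A_u\,Au)\,d\nu,\qquad V(u)=\langle G(u),u\rangle=\int(t\,a_u^2+A_u^2)\,d\nu.$$
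By (8), $\|G(u)\|\le3$. By (10) and Cauchy–Schwarz,
$$\Psi(u)\le V(u),\qquad|u^\top r_j|\le\sqrt{V(u)},\qquad|u^\top M_ju|\le KV(u)+\sqrt{V(u)}.$$
Every rejected direction therefore has $V(u)\ge\eta$, where $\eta>0$ depends only on $\varepsilon$ and $K$. In particular, $\eta$ does not depend on $\Lambda$.

We next bound the Gaussian width of the image of $G$. Let $Z\sim N(0,I_d)$. By (8), the first term of $G$ contributes at most $\mathbb E\|(\int t\,aa^\top d\nu)Z\|\le3/2$. For the second term,
$$\sup_u\int A_u\,Z^\top Au\,d\nu\le\Big\|\int AZZ^\top A\,d\nu\Big\|_F^{1/2}=\Big(\iint(Z^\top AA'Z)^2\,d\nu\,d\nu\Big)^{1/4}.$$
We have $\mathbb E(Z^\top AA'Z)^2\le(\operatorname{tr}AA')^2+2d$. Jensen's inequality and (15) thus give, for large $d$,
$$\mathbb E\sup_u\langle Z,G(u)\rangle\le\tfrac32+(6d^2/\Lambda+2d)^{1/4}\le2\Lambda^{-1/4}\sqrt d.$$

Sudakov's inequality (Vershynin, 2018) states that a set of Gaussian width $\mathsf w$ has an $s$-net of size at most $\exp(C\mathsf w^2/s^2)$. Take an $\eta/2$-net of the image of $G$ and normalize its nonzero elements. This gives a list $\mathcal L$ of unit vectors with
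$$\log|\mathcal L|\le\frac{Cd}{\eta^2\sqrt\Lambda},\qquad\max_{g\in\mathcal L}\langle g,u\rangle\ge\frac\eta6\quad\text{for every rejected }u.\tag{16}$$
The learner does not know $G$, but it knows which directions it rejected. It chooses a smallest nonempty list with the second property in (16). That list also has the first property.

**Step 3: Estimate along the list.** On the third part of the data, apply Lemma 2 to every $g\in\mathcal L$ with accuracy $\eta\delta/6$. Call the estimates $\widehat s_g$. The constants of Lemma 2 do not depend on $\Lambda$. By (16), we can therefore choose $\Lambda$ so large that a union bound makes all the estimates accurate with probability $1-o(1)$.

Output any $\widehat w$ in the unit ball such that
$$|u^\top\widehat w|\le\delta\ \text{ for all accepted }u,\qquad|g^\top\widehat w-\widehat s_g|\le\eta\delta/6\ \text{ for all }g\in\mathcal L,$$
and output $0$ if there is none. On the events above, $w_1^*$ satisfies these constraints.

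Let $u$ be the direction of $\widehat w-w_1^*$. If $u$ is accepted, then $\|\widehat w-w_1^*\|\le2\delta$. If $u$ is rejected, then some $g\in\mathcal L$ satisfies
$$\frac\eta6\|\widehat w-w_1^*\|\le g^\top(\widehat w-w_1^*)\le\frac{\eta\delta}3.$$
In both cases the error is at most $2\delta$. ∎

### E.3 Upper Bound in Theorem 3

Use Lemma 3 with the parameters (13). Let $u$ be $3\varepsilon$-quiet for an admissible $\nu$. Since $A=0$ at the real source, (10) and Cauchy–Schwarz give
$$\int|A_u|\,d\nu\le\sqrt{27p_2\varepsilon}.\tag{17}$$
By (11), it follows that
$$\Big|\int\kappa\,a_u\,d\nu\Big|\le3\varepsilon',\qquad\int\kappa\,a_u^2\,d\nu\le3\varepsilon'+2\pi\sqrt{27p_2\varepsilon}.$$
Substituting into (12) yields
$$(u^\top w_1^*)^2\le C\phi^{2/3}+\frac{C\big(p_2\phi^{1/3}+p_2^{3/2}\phi^{1/4}\big)}K\le\frac{Cp_2^{3/2}\phi^{1/4}}{\log(1/\phi)}$$
for $\phi\le\phi_0(p_2)$. Proposition 2 completes the proof. ∎

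### E.4 Upper Bound in Theorem 4

Take $K=2k+2$, $R=8k+1$ and $h_0=\phi^{1/(8k+4)}$. The generators determine at most $k$ distances $|t-t_1|$. One of the $k+1$ intervals $(R^ih_0,R^{i+1}h_0]$, for $0\le i\le k$, contains none of them. Hence there is $h\in[h_0,R^kh_0]$ such that every generator is either *near*, with $|t-t_1|\le h$, or *far*, with $|t-t_1|>Rh$. For small $\phi$ we have $h\le1/10$.

Let $\mathcal F$ be the set of values of $t$ at far generators, and define
$$\Theta(t)=\frac t{t_1}\prod_{s\in\mathcal F}\Big(\frac{t-s}{t_1-s}\Big)^2,\qquad q(t)=(t-t_1)\,\Theta(t).$$
This polynomial enters only the analysis, so it may depend on the mixture. It has degree at most $K$, vanishes at $0$, and has coefficients of size $O_k(h^{-2k})$.

At far generators, $q=q'=0$. On the interval $|t-t_1|\le h$,
$$\Big|\frac{\Theta'}{\Theta}\Big|\le2+\frac{2k}{(R-1)h}\le\frac1{2h}.$$
Since $\Theta(t_1)=1$, it follows that $q'\ge0$ and $|q|\le2h$ on this interval, and that $q'(t_1)=1$. Thus $\kappa\ge0$ and $|q|\le2h$ at every source in the mixture.

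For a $3\varepsilon$-quiet direction $u$, equations (11) and (17) now give
$$\tfrac17(u^\top w_1^*)^2\le\int\kappa\,a_u^2\,d\nu\le C_k\big(h^{-2k}\varepsilon+h\sqrt\varepsilon\big)\le C_k'\,\phi^{\frac14+\frac1{8k+4}}.$$
Proposition 2 completes the proof. ∎
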